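# An insertion proof of the convex-hull theorem for all-different systems with the inclusion property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magos, Mourtos and Appa proved that, for a system of all-different constraints with the inclusion property, the inequalities describing the individual constraints also describe the convex hull of the solutions of the whole system. Di Summa shortened their proof and showed that these inequalities are totally dual integral. We derive both results from one elementary lemma, which builds an optimal solution and an integer dual solution together by inserting one variable at a time. The proof only requires that, for any two variables, the sets of constraints in which they occur be nested or disjoint. This condition is weaker than the inclusion property.

*Keywords:* all-different constraint, convex hull, total dual integrality, laminar family
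*2000 MSC:* 90C10, 90C27

## 1. Introduction

An *all-different constraint* requires the variables in a given set to take pairwise distinct values. Such constraints are a basic modeling tool for timetabling, scheduling and assignment problems. To use them in an integer program, one would like to describe the convex hull of their solutions by linear inequalities.

Write $[k]=\{1,\dots,k\}$ and $N=[n]$. Given subsets $N_1,\dots,N_m$ of $N$, we consider the system

$$\{x_j : j\in N_i\}_{\neq},\qquad i\in[m], \tag{1}$$
$$x_j\in[d],\qquad j\in N, \tag{2}$$

where (1) means that the listed variables take distinct values. A vector satisfying (1)–(2) is called a *solution*. As in [1], we assume throughout that every variable occurs in some constraint and that $d\ge |N_i|$ for all $i$. (If the latter condition fails, both (1)–(2) and the linear system below are infeasible.)

Let $\mathcal S$ be the family of all sets, including $\varnothing$, that are contained in some $N_i$. For $S\in\mathcal S$, put

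$$f(S)=1+2+\dots+|S|,\qquad g(S)=d+(d-1)+\dots+(d-|S|+1).$$

Every solution satisfies

$$\sum_{j\in S}x_j\ge f(S),\qquad S\in\mathcal S, \tag{3}$$
$$-\sum_{j\in S}x_j\ge -g(S),\qquad S\in\mathcal S. \tag{4}$$

For $m=1$, Williams and Yan [6] showed that (3)–(4) describe the convex hull of the solutions. In this case the system is also totally dual integral, by Edmonds' theory of polymatroids [2]; see also Magos [4]. Here a system $Ax\ge b$ is *totally dual integral* if the dual of $\min\{cx: Ax\ge b\}$ has an integer optimal solution for every integer vector $c$ for which the minimum is finite.

For $m>1$, inequalities (3)–(4) may be too weak. Magos, Mourtos and Appa [5] proved that they suffice under the *inclusion property*: $N$ can be partitioned into sets $T$ and $U$ so that $N_1\cap T\supseteq\dots\supseteq N_m\cap T$ and the sets $N_i\cap U$ are pairwise disjoint.

Di Summa [1] replaced their long argument by a much shorter one, the simplest that we know of in the literature, and obtained total dual integrality as well. He gives a greedy algorithm that groups the variables into clusters, and shows that its value does not depend on how ties are broken. He then proves optimality by taking a minimal counterexample, perturbing its costs, and comparing the runs of the algorithm before and after the perturbation. The case $m=1$ is taken from [4].

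This note gives a simpler proof of both results. It is a single induction on the number of variables, starting from the empty system, and needs no algorithm to be analyzed and no prior knowledge of the case $m=1$. The idea is that a variable occurring in all constraints can be inserted into a solution of the remaining system, at a position read off from the dual solution by counting. Apart from this, we use only weak duality and the separation of a point from a polytope.

Two ingredients are borrowed. Proving total dual integrality by exhibiting a primal solution with a complementary integer dual solution is the method of [2] and [1]. The alternative on which the induction rests (either the system splits, or some variable occurs in all constraints) is the classical decomposition of trivially perfect graphs [3, 7]; we include its short proof.

Section 2 contains the lemma, and Section 3 deduces the convex-hull description and total dual integrality. Section 4 shows that the same lemma gives the extensions in [1] to other domains and right-hand sides.

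## 2. Primal solution and cost decomposition

For $j\in N$, let $I_j=\{i\in[m]: j\in N_i\}$, a nonempty set. We call system (1)–(2) *laminar* if any two of the sets $I_j$ are disjoint or one contains the other. Note that:

- The inclusion property implies laminarity, because $I_j$ is an initial segment of $[m]$ for $j\in T$ and a singleton for $j\in U$.
- Deleting variables preserves laminarity, because the remaining sets $I_j$ do not change. (We allow some $N_i$ to become empty.)

Given a solution $\bar x$, call a set $S\in\mathcal S$ *low* if its variables take the $|S|$ smallest values of $[d]$, and *high* if they take the $|S|$ largest. Thus $\bar x$ satisfies (3) with equality on low sets and (4) with equality on high sets. The empty set is both low and high. Let $\chi^S$ denote the incidence vector of $S$.

**Lemma 1.** *If system (1)–(2) is laminar, then for every $c\in\mathbb Z^N$ there are a solution $\bar x$ and a decomposition*

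$$c=\sum_{h=1}^{L}\varepsilon_h\chi^{S_h},\qquad \varepsilon_h\in\{+1,-1\},\quad S_h\in\mathcal S, \tag{5}$$

*such that $S_h$ is low if $\varepsilon_h=+1$ and high if $\varepsilon_h=-1$. The same set may occur several times.*

*Proof.* We use induction on the number of variables, for all $d$ at once. If there are no variables, take $L=0$. Otherwise, choose $r\in N$ with $I_r$ inclusionwise maximal, and let $A=\{j\in N: I_j\subseteq I_r\}$. By laminarity and maximality, $I_j\cap I_r=\varnothing$ for every $j\notin A$. Hence each $N_i$ is contained in $A$ or in $N\setminus A$.

**Case 1: $A\ne N$.** Apply the induction hypothesis to $A$ and to $N\setminus A$, both with domain $[d]$. Put the two solutions side by side and add the two decompositions.

**Case 2: $A=N$.** Now every nonempty $N_i$ contains $r$, so $S\cup\{r\}\in\mathcal S$ for all $S\in\mathcal S$. Delete $r$ and apply the induction hypothesis with domain $[d-1]$. We obtain a solution $x'$ and a decomposition $\sum_{h=1}^L\varepsilon_h\chi^{S_h}$ of the restriction of $c$ to $N\setminus\{r\}$. By adding terms $\pm\chi^\varnothing$, we may assume that there are at least $|c_r|$ terms of each sign.

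For each $h$ there is an integer $k_h\in\{0,\dots,d-1\}$ such that the set of values of $x'$ on $S_h$ is

$$\{1,\dots,k_h\}\ \text{ if }\varepsilon_h=+1,\qquad \{k_h+1,\dots,d-1\}\ \text{ if }\varepsilon_h=-1.$$

Number the terms so that $k_1\le\dots\le k_L$, and put $k_0=0$. Let $p$ be the number of positive terms, and define

$$\ell=p-c_r,\qquad k=k_\ell .$$

The added terms ensure that $0\le \ell\le L$.

We insert $r$ just above the value $k$: set $\bar x_r=k+1$ and, for $j\ne r$, set $\bar x_j=x'_j$ if $x'_j\le k$ and $\bar x_j=x'_j+1$ otherwise. Then $\bar x$ is a solution with domain $[d]$.

Next, we add $r$ to the sets of the positive terms with $h>\ell$ and of the negative terms with $h\le\ell$. Since $k_h\le k$ for $h\le \ell$ and $k_h\ge k$ for $h>\ell$, the resulting sets take the following values.

| term | new set | values of $\bar x$ on the new set |
|---|---|---|
| $\varepsilon_h=+1,\ h\le\ell$ | $S_h$ | $\{1,\dots,k_h\}$ |
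| $\varepsilon_h=+1,\ h>\ell$ | $S_h\cup\{r\}$ | $\{1,\dots,k_h+1\}$ |
| $\varepsilon_h=-1,\ h\le\ell$ | $S_h\cup\{r\}$ | $\{k_h+1,\dots,d\}$ |
| $\varepsilon_h=-1,\ h>\ell$ | $S_h$ | $\{k_h+2,\dots,d\}$ |

So the sets of the positive terms are low and those of the negative terms are high. The coordinates of the sum other than $r$ have not changed. If $q$ of the first $\ell$ terms are positive, coordinate $r$ equals

$$(p-q)-(\ell-q)=p-\ell=c_r .$$

Thus (5) holds. ☐

## 3. Convex hull and total dual integrality

Fix $c\in\mathbb Z^N$, and take $\bar x$ and the decomposition (5) from Lemma 1. Every $x$ satisfying (3)–(4) then has

$$cx=\sum_{h=1}^L\varepsilon_h\sum_{j\in S_h}x_j\ \ge\sum_{h:\,\varepsilon_h=+1}f(S_h)-\sum_{h:\,\varepsilon_h=-1}g(S_h)=c\bar x, \tag{6}$$

where the last equality holds because the sets in the two sums are low and high, respectively. Both main results follow from (6).

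**Theorem 2.** *If system (1)–(2) is laminar, and in particular if it has the inclusion property, then the convex hull of its solutions is the set of points satisfying (3)–(4).*

*Proof.* All solutions satisfy (3)–(4). Suppose that some $x$ satisfying (3)–(4) lies outside their convex hull. Then there is a vector $c$ such that $cx<c\bar x$ for every solution $\bar x$. These are finitely many strict inequalities, so $c$ can be chosen rational and, after scaling, integer. This contradicts (6). ☐

**Corollary 3.** *If system (1)–(2) is laminar, and in particular if it has the inclusion property, then (3)–(4) is totally dual integral.*

*Proof.* Let $c\in\mathbb Z^N$. The dual of minimizing $cx$ over (3)–(4) is

$$\max\Big\{\sum_{S\in\mathcal S}\big(f(S)y_S-g(S)z_S\big)\ :\ \sum_{S\in\mathcal S}(y_S-z_S)\chi^S=c,\ \ y,z\ge0\Big\}.$$

Let $y_S$ and $z_S$ count the positive and the negative terms of (5) with $S_h=S$. Then $(y,z)$ is an integer feasible point of the dual. Its value is $c\bar x$ by (6), so it is optimal by weak duality. ☐

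### 3.1. A remark

Laminarity is strictly weaker than the inclusion property. The system with sets $\{1,2,7\}$, $\{1,3,7\}$, $\{4,5,7\}$, $\{4,6,7\}$ is laminar. If it had the inclusion property for some ordering of the constraints, then variables $1$ and $4$, each of which occurs twice, would belong to $T$ and hence to $N_1$. But no constraint contains both.

On the other hand, the hypothesis cannot simply be dropped. Take $d=3$ and the sets $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. The point $(1,2,2,1)$ satisfies (3)–(4). It is a vertex of the polytope they define, being determined by the tight inequalities (3) for $\{1\}$, $\{1,2\}$, $\{3,4\}$ and $\{4\}$. Since it is not a solution, it lies outside the convex hull of the solutions.

## 4. An extension

Lemma 1 concerns only the order of the values, so it applies unchanged to other domains. Let $v_1\le\dots\le v_d$ be real numbers, and redefine

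$$f(S)=v_1+\dots+v_{|S|},\qquad g(S)=v_{d-|S|+1}+\dots+v_d. \tag{7}$$

For a solution $\bar x$ of (1)–(2), write $v(\bar x)=(v_{\bar x_1},\dots,v_{\bar x_n})$.

**Theorem 4.** *Suppose that system (1)–(2) is laminar and that $f,g$ are given by (7). Then (3)–(4) is totally dual integral and describes the convex hull of the points $v(\bar x)$, where $\bar x$ ranges over the solutions.*

*Proof.* For every solution $\bar x$, the point $v(\bar x)$ satisfies (3)–(4), with equality in (3) on low sets and in (4) on high sets. Hence (6) and the two proofs following it remain valid with $v(\bar x)$ in place of $\bar x$. ☐

When the $v_k$ are distinct, the points $v(\bar x)$ are exactly the solutions of the all-different system with domain $\{v_1,\dots,v_d\}$. This covers every finite real domain with at least $\max_i|N_i|$ elements, and so contains [1, Remark 4]. The other extension in that paper, [1, Theorem 3], is also a special case.

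**Corollary 5.** *Let $\alpha$ be a convex and $\beta$ a concave real function on the nonnegative integers, with $\alpha(0)=\beta(0)=0$ and $\alpha(k)\le\beta(k)$ for all $k$. Put $f(S)=\alpha(|S|)$ and $g(S)=\beta(|S|)$. If the sets $N_1,\dots,N_m$ define a laminar system, then (3)–(4) is totally dual integral. If moreover $\alpha$ and $\beta$ are integer-valued, then (3)–(4) defines an integral polytope.*

*Proof.* Let $a_k=\alpha(k)-\alpha(k-1)$ and $b_k=\beta(k)-\beta(k-1)$. The differences $b_k-a_k$ are nonincreasing. None of them is negative, for otherwise $\beta(k)-\alpha(k)$ would tend to $-\infty$. Therefore

$$a_1\le\dots\le a_n\le b_n\le\dots\le b_1 .$$

With this sequence as $v_1,\dots,v_d$, where $d=2n$, the functions in (7) are $\alpha(|S|)$ and $\beta(|S|)$, and Theorem 4 applies. If $\alpha$ and $\beta$ are integer-valued, all the points $v(\bar x)$ are integer. ☐
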